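# Elicitation Without Verification: A Shorter Impossibility Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

Can payments based only on reports make truthful answers strictly better than untruthful ones, whatever the participants know? Waggoner and Chen [2013] showed that they cannot. We revisit their theorem from two sides. First, we prove it in four sentences, at full strength and from the definitions. This proof condenses theirs and uses the same game; we have not found one that is simpler in substance. Second, we show that their game cannot be replaced. For any number of states and players (at least two of each), there are a query and a mechanism that fail *only* when one player knows everything and the others know nothing. We also prove their convergence result for output agreement without the theorem of Samet on which it rested. We close by comparing the proofs.

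Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General; J.4 [**Social and Behavioral Sciences**]: Economics

General Terms: Theory, Economics

Additional Key Words and Phrases: Peer prediction, impossibility theorems, common knowledge, output agreement

## 1. INTRODUCTION

A designer who asks a crowd to label images usually cannot check the labels. She can, however, compare them, as in the ESP Game [von Ahn and Dabbish 2004], which rewards two players for typing the same word. Under such a rule, a player's information is worth something to her only if it helps her predict other people's reports.

Waggoner and Chen [2013] turned this observation into a general impossibility theorem, their Theorem 3.5. If a query has no answer that is correct regardless of what a player observes, then no fixed reward rule elicits it with strict incentives from every group of players. The theorem allows arbitrary report spaces, randomized answers, and queries with several correct answers.

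*This paper.* We ask how far the proof of that theorem can be simplified. The original is already short. It confronts an informed player with uninformed opponents and constructs an untruthful best response. We shorten it by arguing directly that the equilibrium supplies an answer that is always correct.

This falls short of a proof based on a simpler idea. The uninformed opponents and the constant best response are both due to Waggoner and Chen. What we add is evidence that little else can be removed: for some queries, theirs is the only counterexample.

*Contributions.* Theorem 3.1 gives the condensed proof. Theorem 3.2 shows that the information structure it uses is forced, and Proposition 4.1 shows the same for ordinary two-player output agreement. To our knowledge, these last two results are new. Finally, the one result of the source paper on player inference that rests on a substantial outside theorem is its Proposition 5.3. Proposition 4.2 gives it a short, self-contained proof by a classical method.

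### 1.1. Related Work

Peer prediction [Miller et al. 2005] and Bayesian truth serum [Prelec 2004] obtain truthful equilibria by restricting the information structure. The closest work to ours is Waggoner and Chen [2013] and its sequel [Waggoner and Chen 2014], which shows that without such restrictions, common knowledge is essentially the most that any mechanism can elicit.

Zhang and Chen [2014] identify the information structures under which signals can be elicited. Faltings et al. [2017, Proposition 3] give an impossibility result for signal reports, based on two different observations that lead to identical beliefs. Section 4 shows that comparing two fixed signals is not enough for general queries. We know of no earlier proof for general queries that is simpler than the 2013 one, and our comparisons refer to that text.

Convergence of iterated expectations to the common-knowledge expectation was proved by Samet [1998]. Under a common prior it is also a case of the alternating projections theorem of von Neumann [1949]. Our argument in Section 4.1 is a finite-dimensional form of the standard proof through Kakutani's lemma; see Ginat [2018, Section 4.2].

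## 2. A MODEL OF ELICITATION WITHOUT VERIFICATION

We use the model of Waggoner and Chen [2013]. Fix a finite set $\Omega$ of states and $n\ge2$ players. An *information structure* $\mathcal I=(\mathcal P,\Pi_1,\dots,\Pi_n)$ consists of a prior on $\Omega$ and a partition of $\Omega$ for each player. In state $\omega$, player $i$ observes the cell $\Pi_i(\omega)$ containing $\omega$, called her *signal*. Signals have positive probability, and $\mathcal P_S$ denotes the posterior given signal $S$. A player is *uninformed* if her partition is $\{\Omega\}$, and *fully informed* if all her signals are singletons.

A *mechanism* $M$ gives each player a set $A_i$ of reports and a reward $h_i(\mathcal I,a_1,\dots,a_n)$, which does not depend on the state. We omit the choice of outcome, as it has no effect on incentives. The mechanism *elicits* a property if the game $(M,\mathcal I)$ has that property for every $\mathcal I$.

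*Strategies and equilibria.* A *lottery* is a probability distribution over reports. A strategy $s_i$ assigns a lottery to each signal. Against the strategies $s_{-i}$, the expected reward from lottery $p$ at signal $S$ is

$$
\sum_{\omega\in S}\mathcal P_S(\omega)\;
\mathbb E_{a_i\sim p,\;a_j\sim s_j(\Pi_j(\omega))\ (j\ne i)}
\big[h_i(\mathcal I,a_1,\dots,a_n)\big],
\tag{1}
$$

where reports are drawn independently. A strategy is a *best response* if it maximizes (1) at every signal. An *equilibrium* is a profile of best responses, and it is *strict* if each best response is unique.

*Queries and truthfulness.* A *query* $T=(T_1,\dots,T_n)$ assigns to each player $i$ and belief $q$ a set $T_i(q)$ of correct lotteries. A strategy is *truthful* if $s_i(S)\in T_i(\mathcal P_S)$ for all $S\in\Pi_i$. An equilibrium $s$ is *strongly truthful* if, for each $i$, every best response to $s_{-i}$ is truthful. In particular, strict truthful equilibria are strongly truthful. A query is *trivial* if, in every information structure, every player has a single lottery that is correct at all her signals.

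*Modeling knowledge.* The *common-knowledge partition* $\Pi$ is the finest common coarsening of $\Pi_1,\dots,\Pi_n$ [Aumann 1976]. A function that is constant on every signal of every player is constant on the cells of $\Pi$, because its level sets form a common coarsening.

## 3. IMPOSSIBILITY RESULTS

### 3.1. Only trivial queries can be elicited

THEOREM 3.1 (WAGGONER AND CHEN). *If a mechanism elicits a strongly truthful equilibrium for $T$, then $T$ is trivial.*

PROOF. Given an information structure and a player $i$, make all other players uninformed, which leaves $i$'s posteriors unchanged, and take a strongly truthful equilibrium $s$ of the new game. Each opponent now uses a single lottery, so (1) is the same function of $p$ at every signal of $i$. A lottery that $s_i$ uses at one signal is therefore optimal at all of them. Always playing it is a best response and hence truthful, so it is correct at all her signals. □

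Theorem 3.5 of Waggoner and Chen [2013] is the contrapositive, restricted to mechanisms whose rewards do not depend on $\mathcal I$. Their proof does not use that restriction either, so we claim no credit for removing it.

### 3.2. The necessity of uninformed opponents

One might hope that the unused restriction permits an easier counterexample, perhaps by forcing one reward rule to serve two different priors. The next result rules out any counterexample other than the one above.

Let $|\Omega|=m\ge2$, and let reports be states. We use the query "name a state that you are not certain is the true one":

$$
R(q)=\big\{\text{lotteries supported on }\{a\in\Omega:q(a)<1\}\big\}.
$$

A lottery that is correct at the signal $\{\omega\}$ puts no weight on $\omega$. Hence no lottery is correct at all signals of a fully informed player.

THEOREM 3.2. *For all $m,n\ge2$, there are a nontrivial query $T$ and a mechanism $M$, with rewards independent of the information structure, such that the following holds. The game $(M,\mathcal I)$ lacks a strongly truthful equilibrium if and only if player 1 is fully informed and all other players are uninformed.*

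PROOF. Identify $\Omega$ and each $A_i$ with the integers modulo $m$. Let $T_1=R$, and let every lottery be correct for the other players. This query is nontrivial by the preceding observation. Pay player 1 one unit if $a_1=a_2+\dots+a_n$ and zero otherwise. Pay everyone else zero.

Suppose player 1 is fully informed and the others are uninformed. By the proof of Theorem 3.1, a strongly truthful equilibrium would give her a lottery that is correct at all signals. So there is no such equilibrium.

For every other structure, we find a player $j\ge2$ and a function $g:\Omega\to\Omega$ with two properties: $g$ is constant on the signals of players 1 and $j$, and reporting $g(\omega)$ in state $\omega$ is truthful for player 1.

(1) If player 1 has a signal $S$ with at least two states, choose $a\in S$ with $\mathcal P_S(a)<1$. Her other posteriors give $a$ probability zero. Take $g\equiv a$ and $j=2$.

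(2) Otherwise she is fully informed, and some player $j\ge2$ has a signal $C\ne\Omega$. Choose $a\in C$ and $b\notin C$. Let $g=b$ on $C$ and $g=a$ elsewhere. Then $g(\omega)\ne\omega$ for all $\omega$, so $g$ is truthful for player 1.

Let players 1 and $j$ report $g(\omega)$, and let all others report $0$. Player 1 earns one unit from $g(\omega)$ and zero from any other report, so her truthful strategy is her unique best response. Every strategy of every other player is both optimal and truthful. The profile is therefore a strongly truthful equilibrium. □

## 4. OUTPUT AGREEMENT MECHANISMS

A two-player *output agreement mechanism* poses the same query to both players and pays each a decreasing function of the distance between their reports. We take this function to be strictly decreasing. If $g$ is constant on the cells of $\Pi$, then both players reporting $g(\omega)$ is a strict equilibrium, since each knows the other's report and loses by failing to match it. This is the argument of Waggoner and Chen [2013, Theorem 5.2].

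It lets us show that the phenomenon of Theorem 3.2 does not depend on having indifferent players.

PROPOSITION 4.1. *Pose $R$ to two players, and pay each one unit if their reports match and zero otherwise. There is a strict truthful equilibrium unless one player is fully informed and the other is uninformed.*

PROOF. It suffices to find a function $g$ that is constant on the cells of $\Pi$ and truthful for both players. If $\Pi$ has a cell $C\ne\Omega$, define $g$ from $C$ as in case (2) above. Then $g(\omega)\notin\Pi(\omega)$, so both players' posteriors in state $\omega$ give $g(\omega)$ probability zero.

Now suppose that $\Pi=\{\Omega\}$ and that no constant report is truthful for both players. Then each state has probability one under some posterior of some player. Hence the prior has full support, and each state is a singleton signal of some player.

As $\Pi=\{\Omega\}$ and $m\ge2$, one player has a signal $C$ with at least two states. Each state of $C$ must be a singleton signal of the other player. Thus $C$ is a union of signals for both players, which forces $C=\Omega$. The first player is uninformed and the other is fully informed. □

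In the exceptional structure, both players always reporting $a$ is a strict equilibrium. It is truthful except at the informed player's signal $\{a\}$. So for any proper subset of her signals, some strict equilibrium is truthful on that subset. In particular, when $m\ge3$, no contradiction follows from truthfulness at two of her signals chosen in advance.

### 4.1. Convergence of player inference

Waggoner and Chen also study players who start from a truthful strategy and alternately compute best responses. The following is their Proposition 5.3, with the assumption of full support made explicit.

PROPOSITION 4.2. *Let the prior have full support, let $t:\Omega\to\mathbb R^d$, and pay both players $-|a_1-a_2|^2$. Start with either player $i$ reporting $\mathbb E[t\mid\Pi_i]$. Then alternating best responses converge to the equilibrium in which both report $\mathbb E[t\mid\Pi]$.*

PROOF. View a pure strategy as a function $F:\Omega\to\mathbb R^d$. For a signal $S$, a report $a$, and $\mu=\mathbb E[F\mid S]$,

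$$
\mathbb E\big[|a-F|^2\mid S\big]=|a-\mu|^2+\mathbb E\big[|F-\mu|^2\mid S\big].
\tag{2}
$$

So player $j$'s unique best response to $F$ is $\mathbb E[F\mid\Pi_j]$. Let $F_1,F_2,\dots$ be the resulting sequence, and use the norm $\|F\|=(\mathbb E|F|^2)^{1/2}$. Averaging (2) over signals with $a=0$ gives

$$
\|F_k\|^2-\|F_{k+1}\|^2=\|F_k-F_{k+1}\|^2.
$$

The norms decrease and hence converge. Thus the sequence is bounded and $F_k-F_{k+1}\to0$.

Of any two consecutive terms, one is constant on the signals of player 1 and the other on those of player 2. Every limit point is therefore constant on the signals of both, and so on the cells of $\Pi$. Moreover, every $F_k$ has the same mean as $t$ on each cell of $\Pi$, since averaging over signals preserves these means. The only possible limit point is thus $\mathbb E[t\mid\Pi]$.

A bounded sequence in a finite-dimensional space with only one limit point converges. The limit is an equilibrium by the observation that opens Section 4. □

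Full support cannot be dropped. Take $\Pi_1=\{\{1\},\{2,3\}\}$, $\Pi_2=\{\{1,2\},\{3\}\}$, the prior $(\tfrac12,0,\tfrac12)$, and $t(1)\ne t(3)$. Then $\Pi=\{\Omega\}$, but $F_k(1)=t(1)$ and $F_k(3)=t(3)$ for all $k$.

## 5. COMPARISON OF PROOFS

*Impossibility.* The original proof selects a witness to nontriviality, makes the opponents uninformed, builds a constant best response, and returns to nontriviality to locate a signal where that response is wrong. The direct formulation absorbs the first and last steps. This is a saving in exposition only.

The remaining ingredients are hard to avoid. By Theorem 3.2, a proof that exhibits a bad game must, for some queries, make all opponents uninformed. By the remark after Proposition 4.1, it must in general use all of the informed player's signals. These facts restrict the possible counterexamples, but they are not lower bounds on the length of a proof.

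*Player inference.* The original proof reduces to iterated expectations and applies Samet's theorem to each coordinate. Ours keeps the reduction. Identity (2), which is already needed to find the best responses, then also gives convergence in all coordinates at once.

## 6. CONCLUSIONS

The impossibility of truthful elicitation without verification follows in four sentences from one idea of Waggoner and Chen: against uninformed opponents, a player faces the same decision at every signal. We have shortened their argument without replacing that idea. We have also shown that, for some queries and mechanisms, an expert among uninformed peers is the only obstruction to truthfulness.
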